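\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{Polynomial-Length Selfish Paths to Equilibrium on Related Machines and in Blockchain Selection with Single-Crossing Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When several permissionless blockchains draw on one pool of consensus processors, the division of computing power among them results from profit-driven switching. If the processors differ in power, such switching always ends in a pure Nash equilibrium, but it may take exponentially many moves. Whether a short sequence of profitable moves always exists has been open even for proportional fee sharing, where the game coincides with selfish load balancing on uniformly related machines. In this paper, we answer this question affirmatively. We consider $N$ processors of arbitrary powers, each free to join any of $M$ blockchains whose payoffs satisfy a single-crossing condition. We prove that from every state, an exact equilibrium can be reached by $O(N^5M(N+M))$ strictly profitable unilateral moves. The moves are better responses chosen by an explicit scheduler, which runs in strongly polynomial time on related machines. The condition holds for related machines with arbitrary speeds and for all increasing affine latencies. It also holds for the payoffs of sharded blockchains whose energy cost is a nondecreasing concave function of the logarithm of the fee-sharing power.
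\end{abstract}
\begin{IEEEkeywords}
Permissionless blockchains, sharding, selfish load balancing, related machines, better-response dynamics
\end{IEEEkeywords}

\section{Introduction}
A permissionless blockchain has no control over who maintains it. Its processors can leave whenever another network pays better, so the consensus power of each network is the outcome of a game. Ni \emph{et al.}~\cite{ni} formulated this game for blockchains that run the sharding protocol ELASTICO~\cite{luu}. For a continuum of identical processors under replicator dynamics, they determined the rest points and showed that at most one of them can be asymptotically stable.

Real processors range from single machines to large pools, and a large one changes the payoff of a blockchain merely by joining it. Spiegelman \emph{et al.}~\cite{coins} studied miners of unequal power who share rewards proportionally, and proved that every sequence of profitable switches is finite. Their game is equivalent to selfish load balancing on uniformly related machines~\cite{kp,vocking}, with processors as jobs and reward rates as speeds. In that setting, finiteness follows from a lexicographic argument, and an equilibrium can be built from scratch by placing the jobs greedily in order of decreasing weight~\cite{fotakis}.

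Nevertheless, neither fact shows that a running system can reach an equilibrium in reasonable time. On identical machines, $N$ best responses suffice if the heaviest dissatisfied job moves first, while other orders can take exponentially long~\cite{evendar,feldmann}. On related machines, the general bounds of Even-Dar \emph{et al.}~\cite{evendar} are exponential or depend on the numerical values of the weights. Further worst-case and smoothed bounds for particular orders appear in~\cite{brunsch}. Feldmann \emph{et al.}~\cite{feldmann} turn any assignment into an equilibrium in polynomial time without increasing the makespan, but their algorithm may move jobs against their interest. V\"ocking~\cite{vocking} records as open whether a short sequence of improving moves always exists on related machines, and whether one can be computed efficiently. To our knowledge, both questions have remained open.

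In this paper, we answer both affirmatively, with a bound that depends only on the numbers of processors and blockchains. The proof uses only a single-crossing property of the payoffs. It therefore also applies to the payoffs of~\cite{ni}, under a concavity assumption on the energy cost. We borrow the heaviest-first order from~\cite{evendar,feldmann}, and the idea of measuring progress by moves toward slower machines from~\cite{feldmann}. To these we add two devices. The first is a stack that makes sure that moves toward faster machines never undo this progress. The second is a pair of four-move exchanges, each of which sends a light processor to a slower machine with the help of a temporary detour. We show that the process cannot run for long unless progress becomes possible.

\section{Preliminaries of Sharded Blockchains}
\subsection{Epochs in ELASTICO}
We recall the model of~\cite{ni}. An epoch begins with the nodes solving proof-of-work puzzles, whose solutions assign them to committees of a fixed size. The committees then run Byzantine agreement on disjoint sets of transactions. A solution that points to a full committee is wasted, so committee formation is a coupon collector process~\cite{newman}. Let $f(L)$ be the expected number of puzzles per node in a network of $L$ nodes of unit power. This function is increasing. An epoch lasts $t_0f(L)+t_1$ on average, where $t_0$ is the time per puzzle and $t_1$ is the agreement time.

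\subsection{Average Reward and Cost}
Blockchain $i$ collects fees at a rate $\alpha_i>0$. The fees are divided among its nodes and an operator who holds $\tau\geq0$ shares. If a puzzle costs $\varsigma$, the payoff per unit of power and time is
\begin{equation}\label{eq:payoff}
U_i(L)=\frac{\alpha_i}{L+\tau}-h(L),
\end{equation}
where $h(L)=\varsigma f(L)/(t_0f(L)+t_1)$. Taking $\tau=0$ and $h=0$ in \eqref{eq:payoff} gives the game of~\cite{coins}.

\section{System Model and Problem Formulation}
\subsection{Payoff Functions}
There are $N$ processors with powers $0<w_1\leq\dots\leq w_N$, and $M$ blockchains (\emph{chains} for short) with rates $0<\alpha_1\leq\dots\leq\alpha_M$. The words \emph{smaller} and \emph{larger} for processors, and \emph{lower} and \emph{higher} for chains, always refer to the indices.

A \emph{state} $X$ places each processor $j$ on one chain $X(j)$, and every chain is open to every processor. The \emph{load} $L_S$ of chain $S$ is the total power on it. A processor on $S$ incurs the cost $c_S(L_S)$ per unit of power, where $c_S:(0,\infty)\to\mathbb{R}$ is strictly increasing. For sharded blockchains, $c_S=-U_S$.

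\begin{definition}\label{def:sc}
The costs are \emph{single-crossing} if, whenever $\alpha_S\leq\alpha_P$ and $a,b,d>0$,
\begin{equation}\label{eq:up}
c_S(a)\geq c_P(b)\ \Rightarrow\ c_S(a+d)\geq c_P(b+d),
\end{equation}
and the conclusion is strict if the hypothesis is strict or if $\alpha_S<\alpha_P$.
\end{definition}
Thus, adding the same load to two chains favors the one with the greater rate. By contraposition,
\begin{equation}\label{eq:down}
c_S(a+d)\leq c_P(b+d)\ \Rightarrow\ c_S(a)\leq c_P(b),
\end{equation}
with the same rule for strictness. We also use both implications with $d=0$, where the conclusion is just the hypothesis.

\begin{proposition}\label{prop:sc}
The following costs are single-crossing.
\begin{enumerate}
\item $c_i(L)=\beta_i+L/\alpha_i$, for any real numbers $\beta_i$.
\item $c_i=-U_i$, if $h$ is continuously differentiable and nondecreasing, and $(L+\tau)h'(L)$ is nonincreasing.
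\end{enumerate}
\end{proposition}
\begin{proof}
The first case is immediate. In the second case, chains of equal rate have the same cost function, so let $\alpha_S<\alpha_P$. Suppose that $c_S(a)=c_P(b)$. Since $c_P<c_S$ pointwise, $\rho=(b+\tau)/(a+\tau)>1$. Put $p=\alpha_S/(a+\tau)>0$ and $q=(a+\tau)h'(a)\geq0$. The assumption on $h$ gives $(b+\tau)h'(b)\leq q$ and $h(b)-h(a)\leq q\ln\rho$. Also, $\alpha_P/(b+\tau)=p+h(b)-h(a)$. Hence,
\[
c_P'(b)\leq\frac{p+q(1+\ln\rho)}{\rho\,(a+\tau)}<\frac{p+q}{a+\tau}=c_S'(a).
\]
It follows that for arbitrary $a,b>0$, the function $d\mapsto c_S(a+d)-c_P(b+d)$ has a positive derivative at each of its zeros. If it is nonnegative at $0$, it is therefore positive for all $d>0$.
\end{proof}
The second condition says that $h$ is a nondecreasing concave function of $\ln(L+\tau)$. In ELASTICO, $h$ is a nondecreasing concave function of $f$, so it suffices that $f$ has this property. An example is the logarithmic growth $f(L)=\gamma\ln(1+L/\tau)$ with $\gamma,\tau>0$.

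\subsection{Dynamical System Formulation}
In a given state, write
\[
F_S(d)=c_S(L_S+d),\qquad \phi(w)=\min_S F_S(w),
\]
where $d$ may be negative as long as $L_S+d>0$. A move of processor $j$ from $S$ to $T$ is \emph{improving} if $F_T(w_j)<F_S(0)$. We then say that $j$ \emph{can move} to $T$. A chain that attains $\phi(w_j)$ is a \emph{best target} of $j$. A state without an improving move is a \emph{pure Nash equilibrium}. If $j$ can move to $T$, then so can every smaller processor on the same chain.

Given an initial state, the problem is to find a short sequence of improving moves that ends in an equilibrium.

\section{Analysis of the Game}
Throughout this section, the costs are single-crossing.

\subsection{The Scheduler}
The scheduler keeps a stack of processors called \emph{guards}, which is initially empty. A processor is \emph{active} if it is smaller than every guard. Only active processors are pushed, so the last guard is the smallest. Each guard $g$ stores the function $\phi^g$, which is $\phi$ just before the step that pushed $g$.

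Each processor $j$ has a \emph{cap} $\kappa_j$. Initially and after every step, we set
\begin{equation}\label{eq:cap}
\kappa_j=\max_{i\leq j}X(i)\quad\text{for every active }j.
\end{equation}
Inactive processors keep their previous caps. Let $a(j)=\min\{i:\kappa_i=\kappa_j\}$, and call $u$ an \emph{anchor} if $a(u)=u$. The \emph{home chains} of $j$ are the chains $H\leq\kappa_j$ with $\alpha_H=\alpha_{\kappa_j}$. Each processor $j$ is of exactly one of three kinds:
\begin{itemize}
\item \emph{at home}, if $X(j)$ is one of its home chains;
\item \emph{away}, if $\alpha_{X(j)}<\alpha_{\kappa_j}$;
\item a \emph{scout}, if $X(j)>\kappa_j$.
\end{itemize}

Let $j$ be on $S$. Its \emph{reduced cost} is $r_j=F_S(-w_v)$, where $v$ is the largest processor on $S$ that is smaller than $j$. If there is no such $v$, then $r_j=F_S(0)$. We call $j$ \emph{restless} if it is active and $\phi(w_j)<r_j$.

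Each \emph{step} applies the first applicable rule below, with ties broken arbitrarily. The scheduler stops when no rule applies.

\smallskip\noindent\textbf{R1.} For an active anchor $u$ on a chain $P$ and a chain $S<P$, do one of the following.
\begin{itemize}
\item[(a)] If $u$ can move to $S$, move it there.
\item[(b)] If $S$ holds an active $x>u$ with $w_x=w_u$, exchange the indices of $u$ and $x$.
\item[(c)] If $\alpha_S=\alpha_P$ and $S$ holds no processor smaller than $u$, exchange the indices of $S$ and $P$.
\end{itemize}

\noindent\textbf{R2.} If an active away processor $j$ can move to $\kappa_j$, move it there.

\smallskip\noindent\textbf{R3.} If the last guard $g$ satisfies $F_V(w_j)<\phi^g(w_j)$ for some chain $V$ and some $j\geq g$, pop $g$. If $g$ is a scout, also move it to $V$.

\smallskip\noindent\textbf{R4.} Look for an active $z$ such that no larger processor is restless, a best target $T$ of $z$ in the current state, and a sequence of at most four improving moves with two properties. First, it consists of a move of $z$ to $T$ and of moves of processors smaller than $z$, in any order. Second, at its end $X(j)\leq\kappa_j$ for all $j<z$, and $X(u)<\kappa_u$ for some anchor $u<z$. If there is such a sequence, perform it.

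\smallskip\noindent\textbf{R5.} Move the largest restless processor $z$ to a best target $T$.

\smallskip\noindent In R4 and R5, $z$ is pushed if $\alpha_T\geq\alpha_{\kappa_z}$. Rules R1(b) and R1(c) only change how ties are broken in the indexing, and move nobody.

\subsection{Correctness of the Scheduler}
\begin{lemma}\label{lem:inv}
Every move of the scheduler is improving. After each step, $\kappa_1\leq\dots\leq\kappa_N$, no cap has increased, and every scout is a guard. Each step by R1 or R4 lowers some cap.
\end{lemma}
\begin{proof}
We use induction on the steps. It suffices to show that the moves of a step are improving, and that the step leaves every non-guard no higher than its old cap. Indeed, the old caps are monotone and the active processors form an initial interval. So \eqref{eq:cap} then raises no cap and preserves monotonicity. If, moreover, an active anchor ends below its old cap, as in R1 and R4, its cap falls.

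In R1(c), the processors on $S$ are larger than $u$, so their caps are at least $P$. The remaining cases are immediate, except for R3 with a scout $g$ on a chain $T>\kappa_g$.

In that case, let $F^g$ denote $F$ just before $g$ was pushed. Since then, only $g$ and smaller processors have moved, and R1(c) has involved only chains up to $\kappa_g$. Before the push, $g$ and all smaller processors were on chains up to $\kappa_g$, and the smaller ones are on such chains now. Hence every chain above $\kappa_g$ has its old load, except that $T$ has gained $g$. The chain $V$ has lost load, so $V\leq\kappa_g<T$. From $F_V(w_j)<F^g_T(w_j)$ and \eqref{eq:down}, we obtain $F_V(w_g)<F^g_T(w_g)=F_T(0)$. Thus the move is improving.
\end{proof}

\begin{lemma}\label{lem:guard}
If the condition of R3 fails, then $\phi(w_j)\geq\phi^g(w_j)$ for every guard $g$ and every $j\geq g$. If the scheduler stops, the state is an equilibrium.
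\end{lemma}
\begin{proof}
The inequality holds for the last guard by assumption. When a guard $g'$ was pushed directly on top of $g$, R3 did not apply, so $\phi^{g'}(w_j)\geq\phi^g(w_j)$ for $j\geq g$. Chaining these inequalities proves the first claim.

Suppose that no rule applies, and let $j$ be the smallest processor on a chain $S$. It suffices to show that $F_S(0)\leq\phi(w_j)$. If $j$ is active, this holds because $j$ is not restless. Otherwise, let $g$ be the largest guard with $g\leq j$. No processor now on $S$ has moved after the step that pushed $g$. If $j=g$, then $S$ was its best target in that step, so $F_S(0)\leq\phi^g(w_j)$. If $j>g$, then $j$ was active and not restless just before that step. Its reduced cost at that time was at least the present $F_S(0)$, so again $F_S(0)\leq\phi^g(w_j)$. The first claim completes the proof.
\end{proof}

Three facts follow from Lemma~\ref{lem:inv} and \eqref{eq:cap}.
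\begin{itemize}
\item[(F1)] If $j$ is active, no scout is on a chain $S\leq\kappa_j$.
\item[(F2)] An active anchor $u$ is on $\kappa_u$, and is the smallest processor there.
\item[(F3)] On each chain, the processors at home are smaller than those that are away.
\end{itemize}
Three more hold whenever R1 and R2 do not apply.
\begin{itemize}
\item[(F4)] If $u$ is an active anchor on $P$, then $F_V(w_u)\geq F_P(0)$ for all $V<P$.
\item[(F5)] If $j$ is active and away on $S$, then $w_{a(j)}<w_j$ and $F_S(0)\leq F_{\kappa_j}(w_j)$. If $j$ is not alone on $S$, then \eqref{eq:down} also gives $F_S(-w_j)<F_{\kappa_j}(0)$.
\item[(F6)] If $j$ is active, each of its home chains holds an anchor $u\leq a(j)$.
\end{itemize}
Facts (F4) and (F5) restate the failure of R1(a), R1(b) and R2. For (F6), we descend from $\kappa_j$, which holds $a(j)$. Suppose that $H$ holds an active anchor $u$ and that $\alpha_{H-1}=\alpha_H$. Since R1(c) fails, $H-1$ holds a processor smaller than $u$. Hence $\kappa_{u-1}=H-1$, and this chain holds the anchor $a(u-1)$.

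\subsection{Structure of a Phase}
A \emph{phase} is a maximal sequence of consecutive steps that change no cap. Within a phase, the anchors and home chains are fixed, and only R2, R3 and R5 are used. An R5 step of a phase is \emph{lasting} if it pushes a guard that is not popped within that phase.

\begin{lemma}\label{lem:ordinary}
Let an R5 step of a phase move $z$ from $S$ to $T$, and suppose that it is not lasting. Then $z$ is away before the step. After the step, either $z$ is away, or it is a scout and becomes away when popped. Moreover, before the step,
\begin{equation}\label{eq:ordinary}
F_{\kappa_z}(0)\leq F_T(w_z)<r_z.
\end{equation}
\end{lemma}
\begin{proof}
Put $P=\kappa_z$. The second inequality holds because $z$ is restless.

Suppose first that $z$ is not pushed, so that $\alpha_T<\alpha_P$. If $S$ were a home chain of $z$, the anchor given by (F6) could move to $T$, contrary to (F4). So $z$ is away both before and after the step. Applying (F4) to $a(z)$ gives \eqref{eq:ordinary}.

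For the steps that push, we use induction on the time of the pop. Let $F$ refer to the state before the push, and $\hat F$ to the state before the pop. Every guard pushed in between is popped before $z$. By the induction hypothesis and the first case, every processor that moves in between is smaller than $z$, and is either away or a scout created in between. An away processor smaller than $z$ is on a chain of rate less than $\alpha_P$. Hence, before the pop, every chain of rate at least $\alpha_P$ still holds all the processors that it held just after the push.

Let $V$ and $j\geq z$ be as in R3 at the pop, so that $\hat F_V(w_j)<\phi^z(w_j)\leq F_T(w_j)$. Since $V$ has lost load, either $\alpha_V<\alpha_P$ or $V=S$. In both cases $\alpha_V\leq\alpha_T$, and \eqref{eq:down} gives
\[
\hat F_V(w_z)<F_T(w_z).
\]
If $V=S$ and $\alpha_S=\alpha_P$, then $\hat F_V(w_z)\geq F_S(0)>F_T(w_z)$, a contradiction. Therefore $\alpha_V<\alpha_P$.

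Now let $H$ be a home chain of $z$ that holds an anchor $u<z$. This anchor is active at the pop, so $\hat F_V(w_u)\geq\hat F_H(0)$ by (F4). By \eqref{eq:up},
\begin{equation}\label{eq:home}
F_T(w_z)>\hat F_V(w_z)\geq\hat F_H(w_z-w_u).
\end{equation}
If $T$ were a home chain of $z$, then (F6) would allow $H=T$, and the right side would be at least $F_T(w_z)$. Hence $T>P$. So $z$ is a scout, and the pop moves it to $V$, where it is away.

If $z$ were an anchor, this pop would lower its cap. Thus $a(z)<z$, and by (F6), inequality \eqref{eq:home} applies to every home chain of $z$. If $S$ were one of them, the right side for $H=S$ would be at least $F_S(-w_u)\geq r_z>F_T(w_z)$. So $z$ is away before the step. Finally, taking $H=P$ gives \eqref{eq:ordinary}.
\end{proof}

Call a step of a phase \emph{exceptional} if it uses R2, is lasting, or pops a guard that was pushed before the phase. Each processor takes part in at most one step of each type. For the last two types, this is clear. After R2, a processor is at home, so by Lemma~\ref{lem:ordinary} its next move in the phase is lasting and is its final one there. A phase therefore has at most $3N$ exceptional steps.

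A \emph{run} is a maximal sequence of consecutive non-exceptional steps of a phase. By Lemma~\ref{lem:ordinary}, a step of a run moves one processor, and that processor is at home neither before nor after the move. So the processors at home stay fixed throughout a run.

\subsection{Length of a Run}
Fix a run, and let $A_S$ be the set of away processors on $S$, whether active or not. A move that adds an element to $A_S$ is an \emph{arrival} at $S$. A move that removes one is a \emph{departure} from $S$. Every departure is an R5 step to which Lemma~\ref{lem:ordinary} applies. In particular, its destination is not the cap of the mover, and rules R1--R4 do not apply just before it.

\begin{lemma}\label{lem:top}
A processor that departs from $S$ is the smallest element of $A_S$.
\end{lemma}
\begin{proof}
Suppose that $y$ is about to depart from $S$ to $T$ and is not the smallest element. Let $x$ be the largest processor on $S$ that is smaller than $y$. It is active, and it is away by (F3). Put $P=\kappa_x$, $u=a(x)$ and $Q=\kappa_y$, so that $\alpha_S<\alpha_P\leq\alpha_Q$ and $T\neq Q$. We claim that the moves
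\[
x\to Q,\qquad y\to T,\qquad u\to S,\qquad x\to S
\]
are improving in this order. All values of $F$ below refer to the state before them.
\begin{enumerate}
\item By \eqref{eq:ordinary}, $F_Q(0)<r_y=F_S(-w_x)$. So $F_Q(w_x)<F_S(0)$ by \eqref{eq:up}. By (F5) for $x$, this also shows that $Q\neq P$.
\item The cost of $y$ is now $r_y$, which exceeds $F_T(w_y)$.
\item The cost of $u$ is at least $F_P(0)$. By (F5) for $x$, its new cost is $F_S(w_u-w_x-w_y)\leq F_S(-w_x)<F_P(0)$.
\item By (F5) for $y$ and \eqref{eq:down}, $F_S(w_x-w_y)\leq F_Q(w_x)$. Since $w_u<w_x$, the new cost $F_S(w_u-w_y)$ of $x$ is less than its cost $F_Q(w_x)$.
\end{enumerate}
At the end, $x$ is back on $S$, and the anchor $u$ is on $S<P$. So R4 applies, a contradiction.
\end{proof}

An arrival at $S$ is an \emph{insertion} if $A_S$ already contains a processor smaller than the one that arrives. The next lemma is the core of the argument.

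\begin{lemma}\label{lem:floor}
If an insertion at $S$ results in $|A_S|=k+1$, then $|A_S|\geq k$ for the rest of the run.
\end{lemma}
\begin{proof}
Consider the states of the run after the insertion, up to the first moment, if any, at which $|A_S|$ is about to fall below $k$. A \emph{gap} is a maximal interval of these states in which $|A_S|=k$. Each gap begins after the departure of some processor $x$. During the gap, $A_S$ is constant, and its smallest element $z$ is larger than $x$ by Lemma~\ref{lem:top}. For this gap, put $P=\kappa_x$ and $u=a(x)$. Then $\alpha_S<\alpha_P$ and $P\leq\kappa_z$, and $w_u<w_x\leq w_z$ by (F5).

Let $\bar F$ be defined like $F$, but with the scouts left out of the loads. The function $E(w)=\bar F_S(w-w_z)$ is fixed during the gap. We will prove that in every state of every gap,
\begin{equation}\label{eq:envy}
E(w_u)<\bar F_P(0).
\end{equation}
In words, $u$ would gain by taking the place of $z$.

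\emph{A consequence of \eqref{eq:envy}.} Suppose that \eqref{eq:envy} holds in a state of a gap, that $z$ is active, and that the next step applies R5 to a processor $y\leq z$. We claim that
\begin{equation}\label{eq:stay}
\phi(w_z)\geq E(w_z).
\end{equation}
By (F1), there are no scouts on $S$ or $P$, so $E(w_z)$ is the cost of $z$. If \eqref{eq:stay} failed, $z$ could move to a best target, after which $u$ could move to $S$. No processor larger than $z$ is restless, so R4 would apply. This proves \eqref{eq:stay}. In particular, $z$ is not restless and cannot depart. By Lemma~\ref{lem:top}, it therefore suffices to prove \eqref{eq:envy}.

\emph{Proof of \eqref{eq:envy}.} At the start of a gap, the inequality follows from (F1) and the last part of (F5), applied to $x$ just before its departure. Suppose that it fails later, and take the earliest failure over all gaps. It is caused by the departure of some processor $y$ from $P$ to a chain $T$. From now on, $F$ and $\phi$ refer to the state just before this departure.

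Put $Q=\kappa_y$. Since $y$ is away on $P$, we have $\alpha_P<\alpha_Q$ and $y>u$. Also $T\neq Q$, and $T>P$ by (F4). By (F1), there are no scouts on $S$, $P$ or $Q$. Define $D(w)=F_P(w-w_y-w_u)$. The choice of the step means that
\begin{equation}\label{eq:fail}
D(w_u)\leq E(w_u)<F_P(0).
\end{equation}
Since $w_u<w_z$ and $\alpha_S<\alpha_P$, implication \eqref{eq:up} gives
\begin{equation}\label{eq:zwants}
D(w_z)<E(w_z).
\end{equation}
By (F2), $r_y\leq F_P(-w_u)=D(w_y)$. Together with \eqref{eq:ordinary} and (F5) for $y$, this yields
\begin{equation}\label{eq:chain}
F_Q(0)\leq F_T(w_y)<D(w_y)<F_P(0)\leq F_Q(w_y).
\end{equation}
We reach a contradiction in each of three cases.

\emph{Case 1: $z<y$ and $F_Q(w_z)<E(w_z)$.} Consider the moves
\[
z\to Q,\qquad u\to S,\qquad y\to T,\qquad z\to P.
\]
The first is improving by assumption, and the second by \eqref{eq:fail}. The cost of $y$ is then $D(w_y)$, so the third is improving by \eqref{eq:chain}. From $D(w_y)<F_Q(w_y)$ and \eqref{eq:down}, we get $D(w_z)<F_Q(w_z)$, so the fourth is improving. At the end, $z$ is on $P\leq\kappa_z$, and $u$ is on $S<\kappa_u$. So R4 applies, a contradiction.

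\emph{Case 2: $z<y$ and $F_Q(w_z)\geq E(w_z)$.} Consider the moves
\[
u\to Q,\qquad y\to T,\qquad z\to P,\qquad u\to S.
\]
By \eqref{eq:chain}, $F_Q(0)<F_P(-w_u)$, so $F_Q(w_u)<F_P(0)$ by \eqref{eq:up}. Thus the first move is improving. The second is improving by \eqref{eq:chain}, and the third by \eqref{eq:zwants}. Since $w_u<w_z$ and $\alpha_S<\alpha_Q$, the assumption of this case and \eqref{eq:down} give $E(w_u)<F_Q(w_u)$. So the fourth is improving. The final state is the same as in Case~1, and R4 applies again.

\emph{Case 3: $z>y$.} Since $T>P$, we obtain $F_T(w_z)<D(w_z)$ from \eqref{eq:chain} and \eqref{eq:up}. By \eqref{eq:zwants},
\begin{equation}\label{eq:leave}
\phi(w_z)<E(w_z).
\end{equation}
If $z$ is active, this contradicts \eqref{eq:stay}. Otherwise, let $g$ be the largest guard with $g\leq z$. Guards are never away, so $g<z$.

The guard $g$ was pushed after the insertion. If not, the inserted processor would be smaller than $g$, and the $k$ present elements of $A_S$, which are larger than $g$, would have been on $S$ at the insertion. The inserted processor would then have been the smallest of all $k+1$ elements, contrary to the definition of an insertion.

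Consider the state just before the R5 step that pushed $g$. There, $z$ was active and not restless, and $A_S$ contained its $k$ present elements. If it contained no others, that state lies in a gap with the same $z$ and the same $E$. Inequality \eqref{eq:envy} held there for that gap, so \eqref{eq:stay} gives $\phi^g(w_z)\geq E(w_z)$. If it contained others, they have departed since, so they are at most $g$. By (F3), the processor left out in the reduced cost of $z$ was one of them. That reduced cost was therefore at least $E(w_z)$, and again $\phi^g(w_z)\geq E(w_z)$. By Lemma~\ref{lem:guard}, $\phi(w_z)\geq E(w_z)$, which contradicts \eqref{eq:leave}.
\end{proof}

\begin{lemma}\label{lem:run}
A run has $O(N^3(N+M))$ steps.
\end{lemma}
\begin{proof}
We first count the insertions. Let $B_S$ be empty at the start of the run. After each insertion at $S$, redefine $B_S$ as $A_S$ without its smallest element. By Lemmas~\ref{lem:top} and~\ref{lem:floor}, $B_S\subseteq A_S$ holds until the next insertion at $S$. At an insertion, the new $B_S$ arises from the previous $A_S$ by replacing its smallest element with a larger one. Hence $\sum_S\sum_{j\in B_S}j$ increases strictly. The sets $B_S$ are disjoint, so there are at most $N^2$ insertions.

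Now consider a \emph{segment}, that is, a maximal part of the run without insertions. During a segment, each $A_S$ behaves as a stack with its smallest element on top. For an away processor $x$, let $e_x$ be the cost of its chain when only the processors at home and the away processors $j\geq x$ are counted. This value is constant while $x$ stays on the chain. By (F1) and Lemma~\ref{lem:top}, it equals the actual cost of $x$ just after its arrival and just before its departure. Moreover, as shown in the proof of Lemma~\ref{lem:inv}, a scout has the same cost just before its pop as just after its push. Thus $e_x$ decreases strictly from each stay of $x$ in one of the sets $A_S$ to the next.

We claim that $x$ never arrives on top of a processor $z$ that itself arrived during the segment. Suppose that it does so on $S$, and consider the state just before the arrival of $z$. There, $x<z$ is active. It is not at home, because it moves later in the run, so it is away. Put $P=\kappa_x>S$ and $u=a(x)$. By (F5), (F4) and \eqref{eq:up},
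\[
e_x\leq F_P(w_x)\leq F_S(w_u+w_x)\leq F_S(w_z+w_x).
\]
By (F1), $S$ holds no scout in this state, so all its processors stay at least as long as $z$ does. The value of $e_x$ on top of $z$ is therefore at least $F_S(w_z+w_x)$. This contradicts the strict decrease of $e_x$.

Hence, whenever $x$ arrives at $S$, the set $A_S$ is a bottom part, possibly empty, of the stack that $S$ held at the start of the segment. There are at most $N+M$ pairs of a chain and such a part, and each pair determines $e_x$. So $x$ arrives at most $N+M$ times. Every step that is not an arrival is a push, and there is an arrival of $x$ between any two pushes of $x$. A segment thus has at most $N(2(N+M)+1)$ steps. There are at most $N^2+1$ segments, which proves the lemma.
\end{proof}

\subsection{Convergence to an Equilibrium}
\begin{theorem}\label{thm:main}
Consider $N$ processors of arbitrary positive powers, each free to join any of $M$ chains with single-crossing costs. From every state, there is a sequence of $O(N^5M(N+M))$ improving moves that ends in a pure Nash equilibrium. It can be found with a number of arithmetic operations and cost comparisons that is polynomial in $N$ and $M$.
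\end{theorem}
\begin{proof}
By Lemma~\ref{lem:inv}, at most $N(M-1)$ steps change a cap, so there are at most $NM$ phases. Each phase consists of at most $3N$ exceptional steps and at most $3N+1$ runs. By Lemma~\ref{lem:run}, the scheduler stops after $O(N^5M(N+M))$ steps. Each step makes at most four moves, all of them improving, and the final state is an equilibrium by Lemma~\ref{lem:guard}. The most expensive rule to test is R4, for which it suffices to examine $O(N^4M^4)$ sequences.
\end{proof}

Proposition~\ref{prop:sc} now gives two corollaries. The first answers the questions in~\cite{vocking}.

\begin{corollary}
For $N$ jobs of arbitrary weights on $M$ uniformly related machines of arbitrary speeds, every assignment can be turned into a pure Nash equilibrium by $O(N^5M(N+M))$ improving moves. Such a sequence can be computed in strongly polynomial time. The same holds for arbitrary strictly increasing affine latencies.
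\end{corollary}

\begin{corollary}
Let the blockchains have the payoffs \eqref{eq:payoff}, where $h$ is continuously differentiable and nondecreasing, and $(L+\tau)h'(L)$ is nonincreasing. For arbitrary powers and fee rates, an equilibrium can be reached from every state by $O(N^5M(N+M))$ switches, each of which strictly raises the payoff of the processor that makes it. This includes the game of~\cite{coins}.
\end{corollary}

\section{Performance Evaluation}
We illustrate the scheduler on an instance that can be checked by hand. Four processors have the powers $(5,6,8,9)$, and four chains have the costs
\begin{align*}
c_1(L)&=105+13L, & c_2(L)&=180+12L,\\
c_3(L)&=122+11L, & c_4(L)&=130+10L.
\end{align*}
The initial state is $X=(2,1,4,1)$, with caps $(2,2,4,4)$. Rules R1--R3 do not apply. Processor~4 is restless, but it shares its chain with the smaller away processor~2. So the exchange in Lemma~\ref{lem:top} is available. Table~\ref{tab:example} shows the resulting execution.

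\begin{table}[t]
\caption{An execution of the scheduler}\label{tab:example}
\centering
\begin{tabular}{ccccc}
\hline
Rule & Processor & Chains & Old cost & New cost\\
\hline
R4 & 2 & $1\to4$ & 300 & 270\\
   & 4 & $1\to3$ & 222 & 221\\
   & 1 & $2\to1$ & 240 & 170\\
   & 2 & $4\to1$ & 270 & 248\\
R5 & 1 & $1\to2$ & 248 & 240\\
\hline
\end{tabular}
\end{table}

The exchange lowers the caps to $(1,1,4,4)$. The detour of processor~2 is what makes this possible, since processor~1 would not join it on chain~1 at the cost $248>240$. In the last step, processor~1 becomes a scout, so the caps stay low. The final state $(2,1,4,3)$ is an equilibrium. Here the move of processor~4 alone would have reached it as well. The scheduler spends extra moves on lowering a cap, because a cap can fall only a bounded number of times.

\section{Conclusion}
In this paper, we have shown that under single-crossing payoffs, processors of arbitrary powers can always reach an exact equilibrium through polynomially many profitable moves. This settles the existence and the efficient computation of short improvement sequences on uniformly related machines. It also covers the selection among sharded blockchains when the energy cost is nondecreasing and concave in the logarithm of the fee-sharing power.

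The order of the moves is chosen by a scheduler, and some control over it is unavoidable in the worst case~\cite{evendar,feldmann}. We have also assumed that a processor has the same power on every chain, without which an equilibrium need not exist~\cite{siialov}. We have not optimized the exponent. Our proof does not decide whether best responses alone suffice, or whether the theorem extends to every increasing energy cost $h$.

\end{document}
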